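\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Polyhedral homotopy for sparse GNEPs]{On the optimality of the polyhedral homotopy for sparse generalized Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

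\begin{abstract}
Lee and Tang showed that the KKT system of a \emph{generalized Nash equilibrium problem} (GNEP) has mixed volume many roots when the defining polynomials are dense and generic.
In this paper, we replace density by a combinatorial condition on the supports of each player, called \emph{tameness}, and we require genericity only at the vertices of the Newton polytopes.
We prove that the condition is exact: a player is tame if and only if the equality holds against all tame opponents, also when the player's coefficients depend on the strategies of further players.
For a dense objective and downward closed product supports, we list all tame players.
For inequality constraints with downward closed supports, the same condition governs the optimality of the polyhedral homotopy on the full KKT system, including its roots outside the torus.
\end{abstract}

\maketitle

\section{Introduction}

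Consider a game with $N$ players, in which player $i$ controls the vector $x_i=(x_{i,1},\dots,x_{i,n_i})$. We call its entries the \emph{own variables} of that player. Put $x=(x_1,\dots,x_N)$ and $n=n_1+\dots+n_N$, and let $x_{-i}$ collect the variables of the opponents of player $i$. Given $x_{-i}$, this player solves
\begin{equation}\label{eq:GNEP}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\R^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i,x_{-i})=0\quad (j\in\mathcal{E}_i),\\
& g_{i,j}(x_i,x_{-i})\ge0\quad (j\in\mathcal{I}_i),
\end{array}\right.
\end{equation}
where all functions are polynomials and $\mathcal{E}_i,\mathcal{I}_i$ partition $\{1,\dots,m_i\}$. The \emph{generalized Nash equilibrium problem} (GNEP) asks for a point $x$ that solves these $N$ problems simultaneously; see \cite{FK} for a survey.

Lee and Tang \cite{LT} solve GNEPs by applying the polyhedral homotopy to the KKT system. The number of paths is a mixed volume. When it equals the number of roots, no path is wasted, and one can certify by counting that all roots were found. This equality is not automatic, since one coefficient of the game enters several KKT equations. The main result of their paper \cite[Theorem~4.1]{LT} establishes it when each $f_i$ and $g_{i,j}$ is generic among \emph{all} polynomials of a given multidegree. The number of roots in that case was computed by Nie, Ranestad and Tang \cite{NRT}. However, polyhedral homotopies are designed for sparse input, and a single bound on one of several own variables already takes a game out of the dense setting.

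For one player, sparse results are known. Breiding, Sottile and Woodcock \cite{BSW} treated the Euclidean distance to a hypersurface, and complete intersections are studied in \cite{NP}. Likelihood equations are treated in \cite{LNRW}, and polynomial programs with strongly admissible supports in \cite{LMR}; see also \cite{Sel}. With several players, the equality can fail even if each player solves a linear program (Example~\ref{ex:cross}). A generic sparse KKT system is also a vertically parametrized system. For these systems there are formulas for the generic number of roots \cite{Est,KKS,Che} and tests for generic consistency \cite{FHP,CK}. They can be applied to any one game, but they do not describe the games that attain the mixed volume.

In this paper, we study GNEPs with arbitrary supports, subject only to the mild assumption (S) of Section~\ref{sc:kkt}. The results are as follows.
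\begin{itemize}
\item We define \emph{tame} players by a finite combinatorial test that involves the supports of one player only. If all players are tame, then the KKT system of every active set has mixed volume many roots in the torus, all nonsingular (Theorem~\ref{thm:main}). Only the coefficients at vertices of Newton polytopes must be generic, so this strengthens \cite[Theorem~4.1]{LT} for dense games too.

\item Tameness is necessary in the following sense. If a player is not tame, and its coefficients are made affine functions of further players' strategies, then the equality fails against suitable unconstrained opponents (Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff}).

\item We make the condition explicit (Propositions~\ref{pr:laminar} and~\ref{pr:class}). A player with one variable is always tame. So is a player whose objective is dense in the own variables and whose constraints are dense in nested or disjoint groups of own variables, with any dependence on the opponents. Groups that overlap without being nested are an obstruction.

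\item For inequality constraints with downward closed supports, the number of \emph{all} complex KKT tuples of a game of tame players equals the number of paths of the polyhedral homotopy in affine space. The corresponding converse also holds (Theorem~\ref{thm:ineq}).
\end{itemize}
As in \cite{BSW,LT}, we work with the facial systems in Bernstein's theorem. The new step is to balance the linear relations among one player's facial equations against the rescalings of that player's multipliers. The idea that generic vertex coefficients suffice is due to Canny and Rojas \cite{CR}, for systems with independent coefficients.

Section~\ref{sc:pre} collects the background. Tame players are defined and described in Section~\ref{sc:tame}. The main theorems are stated and proved in Section~\ref{sc:mv}, and Section~\ref{sc:ex} gives examples.

\section{Preliminaries}\label{sc:pre}

This section fixes the polynomial systems to be studied and recalls the root counts that we use.

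\subsection{Optimality conditions for sparse GNEPs}\label{sc:kkt}

The \emph{complex KKT system} $F$ of \eqref{eq:GNEP} consists of the following equations for $i=1,\dots,N$:
\[
\nabla_{x_i}f_i-\sum_{j=1}^{m_i}\lambda_{i,j}\nabla_{x_i}g_{i,j}=0,\qquad
g_{i,j}=0\ \ (j\in\mathcal{E}_i),\qquad
\lambda_{i,j}g_{i,j}=0\ \ (j\in\mathcal{I}_i).
\]
Its complex roots $(x,\lambda)$ are the \emph{complex KKT tuples}. Let $\bJ=(J_1,\dots,J_N)$ with $J_i\subseteq\{1,\dots,m_i\}$. We write $F_\bJ$ for the KKT system of the game in which the constraints labeled by the $J_i$ are equalities, and the others are deleted together with their multipliers. It is a square system of size $n+|\bJ|$, where $|\bJ|=\sum_i|J_i|$. If there are no inequalities, $F$ is one of the $F_\bJ$.

Each $f_i$ and $g_{i,j}$ has a prescribed finite set of exponents in $\N^n$, its \emph{support}, and its own set of coefficients. Throughout the paper we assume:
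\begin{enumerate}
\item[(S)] Every own variable of player $i$ occurs in $f_i$, and every $g_{i,j}$ has a monomial free of $x_i$, for instance a constant term.
\end{enumerate}
Dense supports satisfy (S) as soon as each $f_i$ depends on $x_i$.

\subsection{Mixed volumes and facial systems}

For a finite set or polytope $A\subset\R^d$ and $\omega\in\Q^d$, let $h_\omega(A)$ be the minimum of $\langle\omega,\cdot\rangle$ on $A$, and let $A^\omega$ be the subset where it is attained. If $p$ has support $A$, then $p^\omega$ is the sum of its terms with exponents in $A^\omega$, and $\conv A$ is its \emph{Newton polytope}. For a system $P$, the \emph{facial system} $P^\omega$ is formed by applying this to each polynomial. If $P$ is square, $MV(P)$ denotes the mixed volume of its Newton polytopes. The \emph{torus} is $(\C\setminus\{0\})^d$.

\begin{theorem}[Bernstein {\cite[Theorems A and B]{Ber}}]\label{thm:bern}
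A square system $P$ has at most $MV(P)$ isolated roots in the torus, counted with multiplicity. If no $P^\omega$ with $\omega\ne0$ has a root in the torus, then all roots of $P$ in the torus are isolated and the bound is attained. If some such $P^\omega$ has a root in the torus and $MV(P)>0$, then the bound is not attained.
\end{theorem}

A system attaining the bound is \emph{Bernstein generic}. We use two standard facts about mixed volumes. First, by monotonicity, $MV(Q_1,\dots,Q_d)>0$ if the polytopes contain segments with linearly independent directions, one in each. Second, lattice polytopes satisfy
\begin{equation}\label{eq:facet}
MV(Q_1,\dots,Q_d)=-\sum_{\omega}h_\omega(Q_1)\,MV_\omega(Q_2^\omega,\dots,Q_d^\omega).
\end{equation}
Here $\omega$ runs over the primitive vectors of $\Z^d$, and $MV_\omega$ is the $(d-1)$-dimensional mixed volume for the lattice $\omega^\perp\cap\Z^d$; see \cite[Chapter~7, Theorem~4.12]{CLO}.

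\subsection{Polyhedral homotopy in affine space}

The homotopy of Huber and Sturmfels \cite{HS} reaches all isolated roots of $P$ in the torus along $MV(P)$ paths. KKT tuples with inactive constraints lie outside the torus. To find such roots, one adjoins the origin to every support. Let $MV^0(P)$ be the resulting mixed volume. Li and Wang \cite{LW} proved that it bounds the number of isolated roots in $\C^d$, and that all of them are reached along $MV^0(P)$ paths. This homotopy is \emph{optimal} if $P$ has $MV^0(P)$ distinct isolated roots.

\section{Tame players}\label{sc:tame}

In this section we fix a player $i$ and drop that index. Write $r=n_i$ and $\xi_k=x_{i,k}$, and let $a_k$ be the exponent of $\xi_k$ in $x^a$. Put $p_0=f$ and $p_j=g_j$ for $j\ge1$, and let $A_j$ be the support of $p_j$. Define
\[
D_k=\xi_k\frac{\partial}{\partial\xi_k},\qquad
A_{j|k}=\{a\in A_j\mid a_k>0\},\qquad
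C_j=\{k\le r\mid A_{j|k}\ne\emptyset\}.
\]
Thus $A_{j|k}$ is the support of $D_kp_j$, and $C_j$ labels the own variables of $p_j$.

\subsection{The tameness condition}

Let $J$ be a set of constraint labels. Up to monomial factors, the player's equations for the active set $J$ are
\[
R_k=D_kf-\sum_{j\in J}\lambda_jD_kg_j\quad(1\le k\le r),\qquad S_j=\lambda_jg_j\quad(j\in J).
\]
Let $\omega=(w,v)\in\Q^n\times\Q^J$ be a weight for $(x,\lambda)$, and set $\lambda_0=1$, $v_0=0$. We call the $r+|J|$ polynomials $R_k^\omega$ and $S_j^\omega$, with the coefficients regarded as indeterminates, the \emph{rows} at $(J,\omega)$. A monomial $\lambda_jx^a$ is said to \emph{come from} $p_j$.

Let $G_J(\omega)$ be the bipartite graph on the vertices $\xi_1,\dots,\xi_r$ and $p_j$, $j\in J\cup\{0\}$, in which $\xi_k$ is adjacent to $p_j$ if a monomial of $R_k^\omega$ comes from $p_j$. Equivalently, $j$ minimizes $v_j+h_w(A_{j|k})$ among the labels with $k\in C_j$. Such graphs are the \emph{types} of tropical convexity \cite{DS}. If constraints are deleted from $J$, then a row containing a monomial from a remaining $p_j$ only loses the monomials from the deleted constraints. In particular, all edges at the remaining $p_j$ survive.

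We call $w$ \emph{separating} if $\langle w,\cdot\rangle$ is injective on each $A_j$. Then each $p_j$ and each nonzero $D_kp_j$ has a unique monomial of least weight, its \emph{leading monomial}. A \emph{twin pair} of $p_j$ is a pair of rows, each consisting of a single term, with the same monomial coming from $p_j$. We regard it as lying in the connected component of $p_j$.

\begin{definition}\label{df:tame}
The player is \emph{tame} if, for every $J$, every separating $w$ and every $v$, the component of $f$ in $G_J(w,v)$ contains no twin pair, and every other component contains at most one.
\end{definition}

Only finitely many lists of rows occur, so this is a finite test. A twin pair repeats an equation, while a component without $f$ allows a rescaling of multipliers. The definition asks that each repetition have a rescaling of its own.

For separating $w$, list the polynomials $D_kp_j$ with $k\in C_j$, together with $p_j$ itself if $j\ge1$. The \emph{defect} $\delta_j(w)$ is the length of this list minus the number of its distinct leading monomials. If $\delta_0(w)\ge1$, then $f$ has a twin pair for $J=\emptyset$. If $\delta_j(w)\ge2$ for some $j\ge1$, then $g_j$ has two twin pairs for $J=\{j\}$ and $v_j\ll0$. Hence a tame player satisfies
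\begin{equation}\label{eq:defect}
\delta_0(w)=0,\qquad \delta_j(w)\le1\quad(j\ge1).
\end{equation}
When \eqref{eq:defect} holds, no monomial occurs in three rows, no monomial from $f$ occurs in two, and at most one monomial from each $g_j$ occurs in two.

\begin{remark}\label{rm:product}
Split the variables $x$ into two groups, the second containing no own variable, and suppose that $A_j=P_j\times P_j'$ accordingly. Then the supports $A_j$ are tame if and only if the supports $P_j$ are. Indeed, the second group multiplies all leading monomials from $p_j$ by one common monomial, whose weight can be absorbed into $v$.
\end{remark}

\subsection{Explicit descriptions}

A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{proposition}\label{pr:laminar}
A player is tame if the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item $\delta_0(w)=0$ for every separating $w$.
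\item For all $j\ge1$ and $k,l\in C_j$, the derivatives $\partial g_j/\partial\xi_k$ and $\partial g_j/\partial\xi_l$ have the same Newton polytope, and so do $\partial f/\partial\xi_k$ and $\partial f/\partial\xi_l$.
\item The sets $C_j$, $j\ge1$, form a laminar family.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $J$, a separating $w$, and $v$. By (b), for $j\in J$ and $k\in C_j$ the leading monomial of $D_kg_j$ is $\xi_kx^{b_j}$, with $b_j$ independent of $k$. Together with (a), this shows that every twin pair has the form $\{R_k^\omega,S_j^\omega\}$, where $g_j$ is the only neighbor of $\xi_k$, and that each constraint has at most one twin pair.

Suppose that $\{R_k^\omega,S_j^\omega\}$ is a twin pair. Remove $f$ from $G_J(\omega)$ and let $H$ be the component of $g_j$. Two constraints with a common neighbor have the same value of $v_{j'}+\langle w,b_{j'}\rangle$, so this value is constant on the constraints $g_{j'}$ of $H$. Since $H$ is connected, (c) gives a constraint $g_{j^*}$ in $H$ whose set $C_{j^*}$ contains the sets of all constraints of $H$. It follows that $g_{j^*}$ is adjacent to every variable of $H$, including $\xi_k$. Thus $j=j^*$. The same applies to any twin pair in $H$, so there is only one. Finally, (b) for $j^*$ shows that $f$ is adjacent either to all variables of $H$ or to none. It is not adjacent to $\xi_k$, so $H$ is a component of $G_J(\omega)$ not containing $f$.
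\end{proof}

\begin{remark}\label{rm:classes}
\begin{enumerate}
\item If $r=1$, the three conditions hold for all supports.
\item Condition (a) holds if the nonzero derivatives $\partial f/\partial\xi_k$ have a common Newton polytope. It is also preserved under unions of supports, because a common leading monomial of $D_kf$ and $D_lf$ is a common leading monomial for a part that contains it. So it holds for sums of dense polynomials in arbitrary groups of variables.
\item Suppose that, for each $j\ge0$, the membership in $A_j$ of a monomial whose own variables lie in $C_j$ depends only on its total degree in the own variables and on its exponents in $x_{-i}$. Then (a) and (b) hold. For the dense supports of \cite{LT}, each $C_j$ is empty or $\{1,\dots,r\}$, so (c) holds as well.
\end{enumerate}
\end{remark}

For product supports, Proposition~\ref{pr:laminar} has a converse. A set $P\subset\N^r$ is a \emph{lower set} if it is closed under decreasing coordinates.

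\begin{proposition}\label{pr:class}
Suppose that all $\partial f/\partial\xi_k$ have the same Newton polytope, and that $A_j=P_j\times P_j'\subset\N^r\times\N^{n-r}$ for all $j$. For $j\ge1$, let $P_j$ be a lower set of total degree $d_j$. Then the player is tame if and only if the $C_j$ form a laminar family and
\begin{equation}\label{eq:top}
(d_j-1)e_k+e_l\in P_j\qquad\text{for all } j\ge1 \text{ and } k,l\in C_j.
\end{equation}
\end{proposition}

\begin{proof}
By Remark~\ref{rm:product}, we may ignore the $P_j'$. If \eqref{eq:top} holds, then for each $l\in C_j$ the Newton polytope of $\partial g_j/\partial\xi_l$ is the convex hull of $0$ and the points $(d_j-1)e_k$, $k\in C_j$. So sufficiency follows from Proposition~\ref{pr:laminar}.

Now let the player be tame, and fix $j\ge1$. A vertex of $\conv P_j$ with two nonzero coordinates would give $\delta_j(w)\ge2$ for a separating $w$ exposing it. Hence the vertices are $0$ and points $\mu_ke_k$, $k\in C_j$. Suppose that $(\mu_k-1)e_k+e_l\notin P_j$ for some distinct $k,l\in C_j$. Take a separating $w$ with $w_k=-1$ and all other entries positive. The leading monomial of $g_j$ is $\xi_k^{\mu_k}$. The least weight of a monomial of $\partial g_j/\partial\xi_k$ is $1-\mu_k$, and that of $\partial g_j/\partial\xi_l$ is larger. Let $J=\{j\}$, and choose $v_j$ so that $\xi_l$ is adjacent to both $f$ and $g_j$. Then $\xi_k$ is adjacent to $g_j$ only, and $\{R_k^\omega,S_j^\omega\}$ is a twin pair in the component of $f$. This is a contradiction. So $(\mu_k-1)e_k+e_l\in P_j$, which forces $(\mu_k-1)/\mu_k+1/\mu_l\le1$, that is, $\mu_l\ge\mu_k$. By symmetry all $\mu_k$ equal $d_j$, and \eqref{eq:top} follows.

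Finally, suppose that there are $k\in C_j\setminus C_{j'}$, $k'\in C_{j'}\setminus C_j$ and $l\in C_j\cap C_{j'}$. Take a separating $w$ that is negative at $k,k'$ and positive elsewhere. Let $J=\{j,j'\}$, and choose $v_j,v_{j'}\ll0$ so that $\xi_l$ is adjacent to both constraints. Then $\{R_k^\omega,S_j^\omega\}$ and $\{R_{k'}^\omega,S_{j'}^\omega\}$ are twin pairs in one component, again a contradiction.
\end{proof}

\section{The mixed volume of sparse GNEPs}\label{sc:mv}

We keep the notation of Section~\ref{sc:tame} whenever one player is considered. The coefficient of $x^a$ in $p_j$ is \emph{extreme} if $a$ is a vertex of some $\conv A_{j|k}$, or if $j\ge1$ and $a$ is a vertex of $\conv A_j$. When the extreme coefficients are nonzero, the Newton polytopes of the $F_\bJ$ do not depend on the other coefficients. We say that a statement holds \emph{for generic extreme coefficients} if, for every choice of the other coefficients (zero is allowed), it holds for all extreme coefficients outside a proper algebraic subset.

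Our main theorem and its converse are the following.

\begin{theorem}\label{thm:main}
Suppose that all players are tame. Then, for generic extreme coefficients and every $\bJ$, the system $F_\bJ$ has exactly $MV(F_\bJ)$ roots in the torus, and all of them are nonsingular. In particular, $F_\bJ$ is Bernstein generic.
\end{theorem}

Let $\Delta_s=\{0,e_1,\dots,e_s\}\subset\N^s$. Replacing each $A_j$ by $A_j\times\Delta_s$ makes every coefficient of the player an affine function of $s$ new variables, which are controlled by opponents. We call the result an \emph{extension} of the player.

\begin{theorem}\label{thm:converse}
Suppose that a player is not tame. Then there is a GNEP, consisting of an extension of this player and of unconstrained opponents with one variable each, in which some $F_\bJ$ is not Bernstein generic for generic coefficients.
\end{theorem}

Extensions of tame players are tame by Remark~\ref{rm:product}, and players with one variable are tame by Remark~\ref{rm:classes}. So the two theorems give a characterization.

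\begin{corollary}\label{cor:iff}
A player is tame if and only if, in every GNEP formed by an extension of this player and tame opponents, all $F_\bJ$ are Bernstein generic for generic coefficients.
\end{corollary}

For the full system $F$ we use the following downward closedness condition.
\begin{enumerate}
\item[(D)] The support of each $f_i$ contains the monomials $x_{i,1},\dots,x_{i,n_i}$, and that of each $g_{i,j}$ contains $1$. For $j\in\mathcal{I}_i$, the support of $g_{i,j}$ is closed under decreasing the exponent of an own variable.
\end{enumerate}

\begin{theorem}\label{thm:ineq}
Suppose that (D) holds and all players are tame. Then, for generic extreme coefficients, the GNEP has exactly $MV^0(F)$ complex KKT tuples, all nonsingular. So the polyhedral homotopy is optimal.

Conversely, suppose that a player with only inequality constraints satisfies (D) and is not tame. Then the GNEP in Theorem~\ref{thm:converse} can be chosen to satisfy (D) and to have fewer than $MV^0(F)$ complex KKT tuples for generic coefficients.
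\end{theorem}

\subsection{Sufficiency of tameness}

We begin with a rank estimate for one player. Let $M_J(\omega)$ be the integer matrix with a row for each row at $(J,\omega)$ and a column for each extreme coefficient $c_{j,a}$ of a $p_j$. Its entries are the multiples of $c_{j,a}\lambda_jx^a$ that occur in the rows. Let $\kappa_J(\omega)$ be the number of components of $G_J(\omega)$ not containing $f$. Every variable has a neighbor, so each of these components contains a constraint.

\begin{lemma}\label{lm:rank}
For a tame player, every $J$ and every $\omega=(w,v)$, we have
\[
\rank M_J(\omega)\ge r+|J|-\kappa_J(\omega).
\]
If $w=0$, then $\rank M_J(\omega)=r+|J|$.
\end{lemma}

\begin{proof}
\textbf{Case (a): $w$ is separating.} All coefficients occurring in the rows are then extreme, and \eqref{eq:defect} holds. Link two rows if they share a monomial. Call a connected class of rows a \emph{cluster} if each of its monomials occurs in two rows. In a linear relation among the rows, the multipliers of two linked rows are fixed nonzero multiples of each other, and a row having a monomial that occurs nowhere else has multiplier zero. So the space of relations has dimension at most the number of clusters.

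Say that $g_j$ \emph{belongs} to a cluster if a monomial of the cluster comes from $g_j$. This must be the unique repeated monomial from $g_j$. Hence a constraint belongs to at most one cluster. A cluster has no monomial from $f$, so some constraint belongs to it.

Suppose that there are more than $\kappa_J(\omega)$ clusters. Then $G_J(\omega)$ has a path from a constraint of one cluster to $f$ or to a constraint of another cluster. Take a shortest such path. None of its interior constraints belongs to a cluster. Delete all constraints that are not on the path. The path survives, and a constraint at an end of it is the only remaining constraint of its cluster. So the two rows containing its repeated monomial become a twin pair. This contradicts Definition~\ref{df:tame}.

\textbf{Case (b): $w$ is arbitrary.} Fix a separating $\bar w$, and let $\omega'=\omega+\varepsilon(\bar w,\bar v)$, with $\bar v$ to be chosen and $\varepsilon>0$ small. The weight $w+\varepsilon\bar w$ is separating. Each row of $M_J(\omega')$ is the part of least $(\bar w,\bar v)$-weight of the same row of $M_J(\omega)$. Taking the part of least weight in a nontrivial relation among some rows of $M_J(\omega)$ gives a nontrivial relation among the same rows of $M_J(\omega')$. Therefore $\rank M_J(\omega)\ge\rank M_J(\omega')$. By Case (a), it remains to choose $\bar v$ with $\kappa_J(\omega')=\kappa_J(\omega)$.

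The graph $G_J(\omega')$ is the subgraph of $G_J(\omega)$ in which $\xi_k$ keeps those neighbors $p_j$ that minimize $\bar v_j+h_{\bar w}(A_{j|k}^w)$. Only differences of the $\bar v_j$ matter, so we may let $\bar v_0$ vary too. Choose $\bar v$ so that this subgraph has as few components as possible. Suppose that an edge of $G_J(\omega)$ joins a polynomial in a component $H$ of the subgraph to a variable outside $H$. Decrease $\bar v_j$ at the same rate for all $p_j$ in $H$, until an edge from $H$ to an outside variable first appears. No edge has been lost at that moment, so the number of components drops. This is impossible, and thus the two graphs have the same components.

\textbf{Case (c): the assertion for $w=0$.} By (S), the monomials of $g_j$ free of own variables form a nonempty face of $A_j$. A vertex of this face gives a column that is nonzero only in the row $S_j^\omega=S_j$. So no relation involves an $S_j^\omega$. Next, given $k$, choose a neighbor $p_j$ of $\xi_k$ and a vertex $a$ of $\conv A_j$ with $a_k>0$. Apply \eqref{eq:defect} to a separating weight exposing $a$. It shows that $x^a$ contains no other own variable. The column of $c_{j,a}$ is thus nonzero in $R_k^\omega$ and zero in all $R_l^\omega$ with $l\ne k$. Hence the rows are independent.
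\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\bJ$ and the coefficients that are not extreme. Let $d=n+|\bJ|$, and let $c\in\C^e$ be the vector of extreme coefficients. Monomial factors affect neither mixed volumes nor roots in the torus, so we may replace $F_\bJ$ by the polynomials $R_k,S_j$ of all players.

Let $\omega=(w,v^1,\dots,v^N)\in\Z^d$, where $v^i$ weights the multipliers of player $i$. Let $\rho$ and $\kappa$ be the sums over all players of $\rank M_{J_i}(w,v^i)$ and of $\kappa_{J_i}(w,v^i)$. At a fixed point of the torus, $F_\bJ^\omega$ is an affine function of $c$. Its linear part is the block diagonal matrix of the $M_{J_i}(w,v^i)$, with columns scaled by nonzero monomials, so it has rank $\rho$. The set of pairs formed by $c$ and a torus root of $F_\bJ^\omega$ therefore has dimension at most $d+e-\rho$. For generic $c$, the set $Z$ of torus roots of $F_\bJ^\omega$ is thus empty or has dimension at most $d-\rho$. By Lemma~\ref{lm:rank},
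\begin{equation}\label{eq:dim}
\dim Z\le\kappa,\qquad\text{and}\qquad \dim Z\le0\ \text{ if } w=0.
\end{equation}

Let $\omega\ne0$. The set $Z$ is invariant under the one-parameter subgroup of the torus given by $\omega$. If $w=0$, then \eqref{eq:dim} forces $Z=\emptyset$. Suppose that $w\ne0$. Take a component of some $G_{J_i}(w,v^i)$ not containing $f_i$. Multiplying the multipliers of its constraints by a common factor rescales the rows of that component and leaves all other rows unchanged. This gives a subtorus of dimension $\kappa$ that preserves $Z$ and fixes $x$. Since $w\ne0$, it generates with $\omega$ a subtorus of dimension $\kappa+1$. The set $Z$ is a union of cosets of this subtorus, so \eqref{eq:dim} again forces $Z=\emptyset$.

There are finitely many facial systems. By Theorem~\ref{thm:bern}, $F_\bJ$ has $MV(F_\bJ)$ roots in the torus for generic $c$, counted with multiplicity. Finally, $\rho=d$ for $\omega=0$. So $F_\bJ$ is a submersion as a function of the torus point and $c$. By Sard's theorem, all its torus roots are nonsingular for generic $c$.
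\end{proof}

\subsection{Necessity of tameness}

Consider a player who is not tame, and put $s=r+\sum_j|A_j|$. In the extension by $\Delta_s$, each coefficient is a generic affine function $c_{j,a}(y)$ of $y\in\C^s$. The map $y\mapsto(c_{j,a}(y))$ is surjective even on the torus, because its linear part is surjective and its kernel contains a vector with no zero entry. We give $y$ the weight $0$. The rows of the extension are then the original rows with $c_{j,a}(y)$ substituted.

\begin{lemma}\label{lm:bad}
There are $J$ and an integer weight $(w,v)$ violating Definition~\ref{df:tame}, with $w\ne0$, such that:
\begin{enumerate}[label=(\roman*)]
\item the sets $C_j$, $j\in J$, have distinct representatives;
\item the set $Y$ of torus points $(x,y)$ at which the rows have a common zero $\lambda$ in the torus has dimension at least $n+s-r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a separating $w$ at which the definition fails. We may assume $w\ne0$: if $0$ is separating, all $A_j$ are singletons, and any change of $w$ can be compensated by $v$. Denominators can be cleared at the end.

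Suppose first that \eqref{eq:defect} fails. If $\delta_0(w)\ge1$, take $J=\emptyset$. Otherwise $\delta_j(w)\ge2$ for some $j\ge1$, and we take $J=\{j\}$ and $v_j\ll0$. In both cases (i) holds, all rows are single terms, and they involve at most $r-1$ different $c_{j,a}(y)$. These functions have a common zero in the torus, which gives (ii).

Now suppose that \eqref{eq:defect} holds. Then $f$ has no twin pair, and each constraint has at most one. So, for some $J$ and $v$, the graph has a path from a constraint with a twin pair to $f$ (type I), or to another constraint with a twin pair (type II). Choose such a path of least length over all $J$ and $v$, and delete the constraints that are not on it. After relabeling, $J=\{1,\dots,q\}$, and the polynomials along the path are $\pi_1,\dots,\pi_\ell$ with $\pi_t=g_t$ for $t\le q$. In type I, $\ell=q+1$ and $\pi_\ell=f$. In type II, $\ell=q$. In the latter case we also decrease all $v_j$ by the same small amount, so that no variable is adjacent to both $f$ and a constraint. These changes preserve the path and the twin pairs at its ends.

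Assign to each $g_t$ the variable following it on the path. In type II, assign to $g_q$ a variable $\xi_k$ such that $R_k^\omega$ is in its twin pair; this variable has only one neighbor, so it is not on the path. This proves (i).

Since the path is shortest, each variable has either one neighbor or two consecutive neighbors $\pi_t,\pi_{t+1}$. For $1\le t<\ell$, let $B_t$ be the nonempty set of rows having one monomial from $\pi_t$ and one from $\pi_{t+1}$. Let $B$ be the union of the $B_t$. All rows outside $B$ are single terms.

\emph{We claim that if a monomial from $\pi_t$ occurs in two rows, at least one of them in $B$, then $1<t<\ell$, one of the rows is in $B_{t-1}$, and the other is in $B_t$.} Indeed, $f$ has no repeated monomial, and the repeated monomial of a constraint at an end of the path lies in its twin pair. So $1<t<\ell$. If neither row is in $B_{t-1}$, decrease $v_1,\dots,v_t$ by the same small amount. This only removes the monomials from $\pi_{t+1}$ in $B_t$. The two rows become a twin pair of $g_t$, and the path from $g_1$ to $g_t$ contradicts minimality. If neither row is in $B_t$, delete $g_1,\dots,g_{t-1}$. Again the two rows become a twin pair, and the path from $g_t$ to $\pi_\ell$ contradicts minimality. This proves the claim.

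Next we choose values of the coefficients for which all rows vanish at $x=\mathbf{1}$, $\lambda=\mathbf{1}$. Treat $B_1,\dots,B_{\ell-1}$ in this order. In $B_t$, give the value $1$ to each coefficient from $\pi_t$ that has no value yet. By the claim, the monomials from $\pi_{t+1}$ in the rows of $B_t$ are distinct, and they have not occurred earlier. So their coefficients have unique nonzero values that make these rows vanish. Give the value $0$ to all coefficients not occurring in $B$. By the claim, the rows outside $B$ vanish too. Let $y^*$ be a torus point at which the $c_{j,a}(y)$ take these values.

Select one row from each $B_t$, and let $U$ be the open set of torus points $(x,y)$ at which their coefficients are nonzero. In type II, also set $\lambda_1=1$. On $U$, the selected binomials determine $\lambda_1,\dots,\lambda_q$ as regular functions without zeros, equal to $1$ at $(\mathbf{1},y^*)$. Substitute these functions into the other rows, and omit one member of each twin pair at an end of the path. The number of equations left is $(r+q)-q-1$ in type I and $(r+q)-(q-1)-2$ in type II. In both cases we have $r-1$ regular functions on $U$ with the common zero $(\mathbf{1},y^*)$. Their zero set has codimension at most $r-1$ and lies in $Y$.
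\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $J$, $(w,v)$ and $Y$ from Lemma~\ref{lm:bad}. Put $z=(x,y)$, $d=n+s$ and $\hat w=(w,0)\in\Z^d$. Let $b_1,\dots,b_{d-1}$ be a basis of $\hat w^\perp\cap\Z^d$. Choose a set
\[
E=\{\alpha,\ \alpha+b_1,\dots,\alpha+b_{d-1},\ \beta\}\subset\N^d
\qquad\text{with}\qquad \langle\hat w,\beta\rangle>\langle\hat w,\alpha\rangle,
\]
by taking all entries of $\alpha$ large. If $w$ has a negative entry, we can and do take $\beta=0$. Give each of the $d-r$ variables $z_t$ that are not own variables to a separate unconstrained opponent, whose objective has support $E+e_t$. The KKT equations of these opponents are $d-r$ independent generic polynomials with support $E$. Let $F_\bJ$ be the system of this game with the active set $J$.

Let $\chi(z)=(z^{b_1},\dots,z^{b_{d-1}})$. For the weight $(\hat w,v)$, the facial polynomials of the opponents are $z^\alpha$ times generic affine functions of $\chi(z)$. The fibers of $\chi$ have dimension one, so the constructible set $\chi(Y)\subseteq\C^{d-1}$ has dimension at least $d-r$. It therefore meets a generic affine subspace of codimension $d-r$. Hence this facial system of $F_\bJ$ has a root in the torus.

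By Theorem~\ref{thm:bern}, it remains to show that $MV(F_\bJ)>0$. For $j\in J$ with representative $k\in C_j$, take a segment in the Newton polytope of $R_k$ joining a monomial from $f$ to a monomial from $g_j$. The directions of these segments form a basis modulo $\R^d$. In the Newton polytopes of the player's other $r$ equations, take segments in the directions of $y_1,\dots,y_r$. Since $\conv E$ has dimension $d$, segments in the polytopes of the opponents complete these $r$ directions to a basis of $\R^d$. Thus $MV(F_\bJ)>0$.
\end{proof}

\subsection{Inequality constraints}

The next lemma reduces $F$ to the systems $F_\bJ$. It does not assume tameness. In it, $\bJ$ runs over the tuples with $\mathcal{E}_i\subseteq J_i$ for all $i$.

\begin{lemma}\label{lm:active}
Suppose that (D) holds.
\begin{enumerate}[label=(\roman*)]
\item We have $MV^0(F)=\sum_\bJ MV(F_\bJ)$.
\item For generic extreme coefficients, all roots of $F$ are nonsingular, and their number is the sum over $\bJ$ of the numbers of torus roots of $F_\bJ$.
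\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g$ be an inequality constraint with multiplier $\lambda$. Let $F'$ and $F''$ be the KKT systems in which $g$ is an equality and in which $g$ is deleted. Without inequalities, all supports of the system contain the origin. So, by induction, it suffices to prove $MV^0(F)=MV^0(F')+MV^0(F'')$.

Let $Q'$ be the Newton polytope of $\lambda g$, and $Q=\conv(Q'\cup\{0\})$. Let $Q_2,\dots,Q_d$ be the polytopes of the other equations with the origin adjoined. Since $Q'$ is a translate of the Newton polytope of $g$, which contains $0$, formula \eqref{eq:facet} applied to $Q$ and $Q'$ gives
\[
MV^0(F)-MV^0(F')=\sum_{\omega:\ h_\omega(Q')>0}h_\omega(Q')\,MV_\omega(Q_2^\omega,\dots,Q_d^\omega).
\]
In the other equations, $\lambda$ occurs only in the terms of $\lambda\,\partial g/\partial\xi_k$. By (D), their exponents lie in $Q'$, so they have positive weight for every $\omega$ in the sum. As $0\in Q_t$, each face $Q_t^\omega$ lies in the hyperplane $e_\lambda^\perp$. If $\omega\ne\pm e_\lambda$, these faces are parallel to a common subspace of dimension $d-2$, and their mixed volume is zero. The weight $-e_\lambda$ does not occur in the sum. For $\omega=e_\lambda$ we have $h_\omega(Q')=1$, and the term equals $MV^0(F'')$.

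(ii) The constant terms of $F_\bJ$ are the coefficients of $x_{i,k}$ in $f_i$ and the constant terms of the active constraints. These coefficients are extreme and occur nowhere else in $F_\bJ$. Fixing all others, write $F_\bJ=\Phi+b$, where $b$ is the vector of constant terms. For generic $b$, the point $-b$ is a regular value of $\Phi$ and is not in the image of any coordinate hyperplane. So $F_\bJ$ has finitely many roots, all nonsingular and in the torus. The constant terms of the deleted constraints do not occur in $F_\bJ$, so generically these constraints vanish at none of the roots.

A root of $F$ solves the system $F_\bJ$ in which $\bJ$ consists of the equalities and the inequalities with nonzero multiplier. Conversely, a root of $F_\bJ$ extends by zero multipliers to a root of $F$. This is the required bijection. At such a root, the differential of $\lambda g$ is a nonzero multiple of $dg$ if $g$ is active, and of $d\lambda$ otherwise. Hence the Jacobian of $F$ is block triangular with invertible diagonal blocks.
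\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The first part follows from Lemma~\ref{lm:active} and Theorem~\ref{thm:main}.

For the converse, consider a separating $w\ge0$. By (D), the leading monomial of $D_kf$ is $\xi_k$, that of $g_j$ is $1$, and that of $D_kg_j$ contains no own variable except $\xi_k$. So all defects vanish, and there are no twin pairs. The weight $w$ of Lemma~\ref{lm:bad} therefore has a negative entry. Then $0\in E$ in the proof of Theorem~\ref{thm:converse}, and the game constructed there satisfies (D). Each $F_\bJ$ has at most $MV(F_\bJ)$ isolated torus roots, and one of them has fewer. Lemma~\ref{lm:active} completes the proof.
\end{proof}

\subsection{Separable constraints}

The extension in Theorem~\ref{thm:converse} lets the opponents act on all coefficients. If they only move the right-hand sides of the constraints, further players can be admitted. Call a player \emph{separable} if Proposition~\ref{pr:laminar}(a) holds and every constraint has the form $\sum_k\gamma_k(\xi_k)+\gamma_0(x_{-i})$. This includes linear constraints with an arbitrary sparsity pattern.

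\begin{proposition}\label{pr:sep}
Theorem~\ref{thm:main} and the first part of Theorem~\ref{thm:ineq} remain true if some players are separable instead of tame, provided that all coefficients of these players are generic.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, treat all coefficients of a separable player as extreme. It suffices to show that if the rows of this player at $(J,\omega)$ are linearly dependent, then generically they have no common zero in the torus.

Consider a nontrivial relation. The polynomials $(D_kf)^w$ are linearly independent, since their leading monomials for a separating weight near $w$ are distinct. So no row involved in the relation has a monomial from $f$. Every monomial of an involved row must cancel. Hence it has the form $\lambda_j\xi_k^t$ with $t\ge1$, it occurs in both $R_k^\omega$ and $S_j^\omega$, and both rows are involved. Let $\Psi$ be the sum of the involved $S_j^\omega$. Up to sign, the involved rows are exactly the polynomials $u\,\partial\Psi/\partial u$ for the variables $u$ of $\Psi$. A common zero in the torus is thus a singular point of $\Psi=0$. Since $\Psi$ is generic for its support, Bertini's theorem excludes such a point.
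\end{proof}

\section{Examples}\label{sc:ex}

We give one family covered by the theorems and two small games in which the equality fails. Below, the $c_t$ are generic constants and the $\ell_t$ are generic affine functions of the indicated variables.

\begin{example}
Let each $f_i$ and $g_{i,j}$ have as support all monomials up to some positive total degree. Then (D) holds, and all players are tame by Remark~\ref{rm:classes}. In a polynomial of degree $d$, the extreme coefficients belong to monomials of the forms $1$, $u^d$, $\xi_k$ and $\xi_ku^{d-1}$, where $u$ is a coordinate of $x$. So at most $(n_i+1)(n+1)$ of its $\binom{n+d}{d}$ coefficients have to be generic.

The nonconvex random games in \cite[Section~5.2]{LT} have objectives of this kind. Each player has one inequality, supported on the monomials of degree at most $2$ that are at most linear in $x_{-i}$. These supports are not dense in the sense of \cite[Theorem~4.1]{LT}, but they satisfy (D) and Proposition~\ref{pr:laminar}. Theorem~\ref{thm:ineq} thus proves the agreement of root counts and path counts observed there. It still applies if bounds on individual variables with generic coefficients are added.
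\end{example}

\begin{example}
Let player 1 control $\xi_1,\xi_2$ and player 2 control $y$, with no constraints and
\[
f_1=\xi_1\xi_2\,\ell_1(y)+c_1\xi_1+c_2\xi_2,\qquad f_2=y\,\ell_2(\xi_1,\xi_2,y).
\]
For negative weights on $\xi_1,\xi_2$, the objective $f_1$ has a twin pair. The equations of player 1 give $\xi_1=-c_2/\ell_1(y)$ and $\xi_2=-c_1/\ell_1(y)$. The last equation then becomes a quadratic in $y$, so there are $2$ roots. In a system with the same supports and independent coefficients, the two denominators differ and one obtains a cubic. So the mixed volume is $3$.
\end{example}

\begin{example}\label{ex:cross}
Let player 1 control $\xi_1,\xi_2,\xi_3$ and minimize $c_1\xi_1+c_2\xi_2+c_3\xi_3$ subject to
\[
\xi_1\ell_1(y_1)+\ell_2(\xi_2)=0,\qquad \xi_3\ell_3(y_2)+\ell_4(\xi_2)=0.
\]
Let player 2 control $y_1,y_2$ and minimize $y_1\ell_5(\xi_1,\xi_3)+y_2\ell_6(\xi_2)$. Player 2 is tame. Player 1 satisfies conditions (a) and (b) of Proposition~\ref{pr:laminar}, but the sets $C_1=\{1,2\}$ and $C_2=\{2,3\}$ violate (c).

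The equation $\ell_6=0$ fixes $\xi_2$, and stationarity in $\xi_2$ makes $\lambda_2$ an affine function of $\lambda_1$. From $c_1=\lambda_1\ell_1(y_1)$, $c_3=\lambda_2\ell_3(y_2)$ and the constraints, $\xi_1$ and $\xi_3$ are constant multiples of $\lambda_1$ and $\lambda_2$. So $\ell_5=0$ leaves one root. With independent coefficients, $\xi_1$ and $\xi_3$ are instead fractional linear functions of $\lambda_1$ with different poles, so the mixed volume is $2$. Taking $t$ independent copies gives a game with one complex KKT tuple and mixed volume $2^t$.
\end{example}

\section{Conclusions and discussions}

We have characterized the players for which the KKT systems stay Bernstein generic against all tame opponents and under all extensions. The condition concerns one player at a time, and only extreme coefficients need to be generic. Under (D), it also gives the optimality of the polyhedral homotopy on the full KKT system.

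Tameness is not necessary for one fixed game to be Bernstein generic, as Proposition~\ref{pr:sep} shows. A fixed game can be tested face by face with the criteria of \cite{FHP,CK}, and we do not know the complexity of this decision problem. We have also not treated constraints shared by several players, whose coefficients are not independent. It would be useful to have an analogue of Corollary~\ref{cor:iff} for equilibria with common multipliers.

\end{document}
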